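# How Many Runs Are Needed to Learn 1-Step Causal Influences with Noise-Free Latent Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salehkaleybar, Etesami and Kiyavash showed that a positive law of the observed processes determines their 1-step causal graph when the latent processes are noise-free and start from a fixed state. We determine how many independent runs of unlimited length are needed to learn this graph. Consider stable linear systems with $n\ge2$ observed processes, standard Gaussian noise, any number of noise-free latent processes, and an unknown initial condition shared by the runs. For these, exactly $n+1$ runs are necessary and sufficient. If the unstable modes of the latent block reach the observed processes through at most $r\le n$ directions, the exact number is $r+1$. For real-analytic nonlinear systems, no finite number of runs suffices.

## 1 Introduction

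Causal networks in economics and neuroscience are often inferred from a few long recordings. The usual tool is Granger's prediction criterion [3], which can report false influences when some processes are hidden. Salehkaleybar, Etesami and Kiyavash [1] showed that latent processes are harmless if they have no exogenous noise and a fixed initial state. Under a positivity condition, $X_j$ then has no 1-step influence on $X_i$ at time $t$ exactly when

$$I\big(X_i(t);X_j(t-1)\mid \underline X_0^{t-1}\setminus\{X_j(t-1)\}\big)=0. \tag{1}$$

Condition (1) is a property of the ensemble of all runs. In [1] it is estimated from one long run for linear systems with an acyclic latent part, and from 1000 short runs for a nonlinear system. To see what can happen without acyclicity, consider two transition matrices for $[X_1;X_2;Z]$:

$$A=\begin{bmatrix}0&0&1\\0&0&1\\-0.18&-0.18&1.25\end{bmatrix},\qquad
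A'=\begin{bmatrix}0.45&0.45&1\\0.45&0.45&1\\-0.3825&-0.3825&-1.25\end{bmatrix}. \tag{2}$$

Only $X_1$ and $X_2$ receive noise. Both systems are stable and satisfy the hypotheses of (1). Their observed graphs are empty and complete, respectively. Yet regression on a long run, with any number of lags, estimates all four observed weights as $0.225$ in both systems.

Earlier positive results restrict the latent part or the noise. Jalali and Sanghavi [4] assume sparse observed connections and widely connected latent variables. Geiger et al. [5] obtain uniqueness from non-Gaussian noise and rank conditions. The sequel [2] to [1] allows weak latent noise but keeps the latent part acyclic. The ambiguity in (2) is the classical ambiguity of non-minimum-phase spectral factors [6]. The closest network result is due to Hayden, Yuan and Gonçalves [7]. In continuous time, they show that the output spectrum determines a minimum-phase network and can fail to determine other networks. These works do not treat repeated runs from a common state.

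Two other lines of work suggest that repetition matters. Manton and Neumann [8] identify a finite impulse response channel from two zero-padded blocks. On the other hand, Holroyd and Soo [9], building on Peres and Virág [10], show that an extra random zero can be hidden among the zeros of a Gaussian power series. This motivates our lower bound. In our problem, however, the hidden zeros must also keep the spectrum, the noise covariance and a prescribed causal graph exactly fixed.

In this paper we find the exact number of runs for stable linear Gaussian systems. It is $r+1$, where $r\le n$ is the rank in Definition 1. The acyclic systems of [1] have $r=0$. That one run suffices for $r=0$ and fails for $r>0$ is essentially the spectral phenomenon of [6, 7]. To our knowledge, the lower bound for two or more runs and the matching upper bound are new. We also show that no finite number of runs suffices for the nonlinear model.

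Section 2 defines the problem, and Section 3 states and proves the results. Section 4 works out example (2), and Section 5 concludes.

## 2 Problem Definition

### 2.1 Notations

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the operator norm, and $\mathbb D$ for the open unit disc. Total variation distance, $\mathrm{TV}$, takes values in $[0,1]$. A sequence $(x_t)_{t\ge0}$ is identified with the series $x(z)=\sum_t x_tz^t$. A sequence of vectors or matrices is *white* if all its entries are independent $\mathcal N(0,1)$.

### 2.2 System model

We use the model of [1], with $n$ observed processes $X$, $m$ latent processes $Z$, and white noise $\omega$:

$$X_i(t)=F_i(X(t-1),Z(t-1))+\omega_i(t),\qquad Z(t)=G(X(t-1),Z(t-1)). \tag{3}$$

The state $V=[X;Z]$ starts at $V(0)=v+[\omega(0);0]$, where $v$ is fixed and unknown. Every finite segment of $X$ has a positive density, so criterion (1) applies to all systems in this paper.

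A *linear system* is a pair $(A,v)$ with

$$V(t)=AV(t-1)+[\omega(t);0],\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}.$$

It is *stable* if $\rho(A)<1$. In that case

$$X(z)=H(z)\omega(z)+[I\ \ 0](I-zA)^{-1}v, \tag{4}$$

where $H(z)=I+zA_{11}+\cdots$ is the upper left block of $(I-zA)^{-1}$. The Schur complement formula gives

$$H(z)^{-1}=I-zA_{11}-z^2A_{12}(I-zA_{22})^{-1}A_{21}. \tag{5}$$

**Definition 1.** Let $\mathcal U\subseteq\mathbb R^m$ be the spectral subspace of $A_{22}$ for its eigenvalues of modulus greater than 1. The *instability rank* of the system is $\dim A_{12}\mathcal U$. The class $\mathcal L_r$ consists of all stable linear systems, with any $m$, whose instability rank is at most $r$.

The instability rank is at most $\min\{n,m\}$, so $\mathcal L_n$ contains every stable linear system.

### 2.3 Learning the causal graph

The *1-step graph* has an arrow $j\to i$ if $F_i$ depends on $X_j$. For a linear system it is the support of $A_{11}$. The data are $N\ge1$ *runs*: copies of $X$ from the same system, with the same $v$ and independent noises.

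**Definition 2.** A class is *learnable from $N$ runs* if there are estimators, based on the first $T$ samples of each run, whose probability of returning the 1-step graph tends to 1 as $T\to\infty$ for each system in the class.

No uniformity is required. For a prior $\lambda_i$ on systems, let $\mathbb P_i$ be the law of $N$ infinite runs of one system drawn from $\lambda_i$. Suppose that $\lambda_0$ and $\lambda_1$ are carried by systems with two different graphs. By dominated convergence, learnability forces $\mathrm{TV}(\mathbb P_0,\mathbb P_1)=1$.

## 3 Main Result

**Theorem 1.** *Let $n\ge2$ and $0\le r\le n$. The class $\mathcal L_r$ is learnable from $N$ runs if and only if $N\ge r+1$.*

Necessity follows from a stronger statement, in which the learner only has to choose between two known matrices.

**Theorem 2.** *Let $1\le N\le r\le n$, $0<c<1$ and $m=3r\lceil r/(r-N+1)\rceil$. Let $\Pi\in\mathbb R^{n\times r}$ have orthonormal columns. Let $M_0,M_1$ be $n\times n$ matrices with*

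$$\rho(M_0)<1,\qquad M_1=M_0+\Pi\Delta\Pi^\top,\qquad \|\Delta\|<1/c-c.$$

*There are priors $\lambda_0,\lambda_1$ on systems in $\mathcal L_r$ with $m$ latent processes and $\rho(A_{22})\le1/c$, such that $A_{11}=M_i$ under $\lambda_i$ and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)<1$.*

*Moreover, for every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,r,N,c)>0$ such that, if $\|\Delta\|<\delta$, the priors can be chosen with $\mathrm{TV}(\mathbb P_0,\mathbb P_1)<\varepsilon$.*

Every $\Delta$ is allowed when $c$ is small, so strong edges do not restore learnability. Taking $c$ near 1 shows that an arbitrarily mild latent instability is enough. Taking $N=r=n$ shows that any two graphs, with small enough weights, can make every test on $n$ infinite runs almost no better than a coin toss.

To obtain necessity in Theorem 1, choose $M_0=0$ and $M_1=ee^\top$, where $e=(1,1,0,\dots,0)^\top/\sqrt2$ is a column of $\Pi$.

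**Corollary 1.** *Let $n\ge2$, and let $N^*$ be the least number of runs from which the stable linear systems with at most $m$ latent processes are learnable. Then*

$$\lfloor\min\{n/2,\ m/12\}\rfloor+1\le N^*\le\min\{n,m\}+1,$$

*and $N^*=n+1$ if $m\ge3n^2$.*

*Proof.* The upper bound is Theorem 1. For the lower bounds, apply Theorem 2 with $r=2N$, which uses at most $12N$ latent processes, and with $r=N=n$. ∎

### 3.1 The linear model: $r+1$ runs suffice

The first lemma uses the covering argument behind Bulinskaya's lemma [11].

**Lemma 1.** *Let $W$ be a white sequence of $r\times r$ matrices, and fix $a>0$. Almost surely there is no real controllable pair $(\Phi,B)$, of any order $q\ge1$, with*

$$\rho(\Phi)<1,\qquad|\det\Phi|=a,\qquad\sum_t\Phi^tBW_t=0.$$

*Proof.* The conditions are invariant under a change of basis. Let $b_1,\dots,b_r$ be the columns of $B$. By controllability there is a basis $\{\Phi^jb_i:0\le j<\nu_i\}$ with $\sum_i\nu_i=q$. In this basis the pair is determined by the coordinates $\eta\in\mathbb R^{qr}$ of the vectors $\Phi^{\nu_i}b_i$.

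It therefore suffices to treat one of countably many polynomial families $(\Phi_\eta,B_\eta)$ of controllable pairs. We may also restrict $\eta$ to a closed cube on which $\rho(\Phi_\eta)<1$. Since $\Phi_0$ is nilpotent, the algebraic set $\mathcal Z=\{\eta:(\det\Phi_\eta)^2=a^2\}$ is proper, and so is Lebesgue null.

The random map $f(\eta)=\sum_t\Phi_\eta^tB_\eta W_t\in\mathbb R^{qr}$ is almost surely Lipschitz on the cube. By controllability, $f(\eta)$ has a density that is bounded uniformly on the cube. Cover the part of $\mathcal Z$ in the cube by balls centred in the cube, with radii satisfying $\sum_k\delta_k^{qr}<\varepsilon$. If $f$ is $K$-Lipschitz and vanishes in the $k$-th ball, then $|f|\le K\delta_k$ at its centre. The union of these events has probability $O(K^{qr}\varepsilon)$. Let $\varepsilon\to0$ and then $K\to\infty$. ∎

Let $E$ be the set of $N$-tuples of noise sequences in which each sequence satisfies

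$$\frac1T\sum_{t<T}\omega(t+h)\omega(t)^\top\to\mathbf 1_{\{h=0\}}I\qquad\text{for all }h\ge0.$$

This set has probability 1, and its sequences define analytic functions on $\mathbb D$. A stable linear system *explains* the data if it produces them from some noise in $E$.

**Lemma 2.** *Fix a stable linear system of instability rank $r$, and let $N\ge r+1$. Almost surely, every system that explains the data has the true transfer function $H$.*

*Proof.* Let a system with transfer function $H'$ explain the data. For noise in $E$, the empirical lag-$h$ autocovariance of a run converges to $\sum_kH_{k+h}H_k^\top$. This is immediate for a truncated filter, and the terms $k>K$ contribute at most $\sqrt n\sum_{k>K}\|H_k\|$ to the limiting root mean square. The same holds for $H'$, so $HH^*=H'H'^*$ on the unit circle. Hence the real rational matrix $U=H'^{-1}H$ is unitary on the circle, has no poles there, and satisfies $U(0)=I$.

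Let the columns of $\Pi$ be an orthonormal basis of $A_{12}\mathcal U$, and let $x$ be orthogonal to them. By (5), the row $x^\top U^{-1}=x^\top H^{-1}H'$ is analytic on $\mathbb D$. It equals $x^\top$ at 0 and has norm $|x|$ on the circle, so it is constant by Parseval's identity. Unitarity now gives

$$U=I-\Pi\Pi^\top+\Pi U_1\Pi^\top,$$

where $U_1$ is $r\times r$, is unitary on the circle, and has $U_1(0)=I$. If $r=0$ we are done.

Choose $O\in\mathbb R^{N\times r}$ with orthonormal columns orthogonal to the all-ones vector. Arrange the runs as columns and multiply by $O$. This cancels the initial term in (4) for both systems. The sequence $W=\Pi^\top[\omega^{(1)},\dots,\omega^{(N)}]O$ formed from the true noise is white. The product $U_1W$ is the same expression in the explaining noise, so it is analytic on $\mathbb D$.

Suppose that $U_1$ has poles in $\mathbb D$. Write the sum of its principal parts there in a minimal realization $C(zI-\Phi)^{-1}B$, and put $\Xi=\sum_t\Phi^tBW_t$. The function $(zI-\Phi)^{-1}(BW(z)-\Xi)$ is analytic on $\mathbb D$, because $zI-\Phi$ divides $z^tI-\Phi^t$. Hence $C(zI-\Phi)^{-1}\Xi$ has no poles, and so it vanishes. Observability gives $\Xi=0$.

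By the Smith–McMillan form [12, §6.5], $\det U_1$ is a constant times $\alpha/\beta$, where $\alpha$ and $\beta$ are the pole polynomials of $U_1^{-1}$ and $U_1$. The roots of $\beta$ in $\mathbb D$ are the eigenvalues of $\Phi$, with multiplicity. By (5), the roots of $\alpha$ in $\mathbb D$ are reciprocals of eigenvalues of the true $A_{22}$.

Since $|\det U_1|=1$ at 0 and on the circle, Jensen's formula shows that $|\det\Phi|$ is the product of the moduli of these roots of $\alpha$. Thus $|\det\Phi|$ lies in a countable set of positive numbers that depends only on the true system. Lemma 1 excludes this almost surely, for all explanations at once. So $U_1$ is analytic on $\mathbb D$, and Parseval's identity gives $U_1=I$. ∎

*Proof of sufficiency in Theorem 1.* We use an enumeration in the manner of Dembo and Peres [13]. Choose increasing sets $E_k\subseteq E$, compact in the product topology, whose probabilities tend to 1. For a graph $\mathcal G$ and integers $m,k$, consider the systems with $m$ latent processes such that:

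- $\|A\|\le k$, $|v|\le k$ and $\rho(A)\le1-1/k$;
- the entries of $A_{11}$ vanish off $\mathcal G$ and have modulus at least $1/k$ on $\mathcal G$.

The data that these systems produce from noise in $E_k$ form a compact set, which we label $\mathcal G$. Enumerate all these sets. At time $T$, return the label of the first set having an element that agrees with the data so far.

Almost surely the infinite data lie in some set. By Lemma 2, the first such set has the correct label. Each of the finitely many earlier sets is closed, and is therefore excluded after finite time. ∎

### 3.2 The linear model: $r$ runs do not suffice

Fix the parameters of Theorem 2, and put

$$p=N-1,\qquad g=r-p\ge1,\qquad L=3\lceil r/g\rceil,\qquad m=rL.$$

The idea is to pass the noise through a random all-pass filter with $m$ states. The unknown initial condition absorbs one run. The remaining $p$ runs impose $mp$ equations on a filter with $mr$ parameters. We show that the remaining freedom can conceal a change of $A_{11}$.

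A *filter* is an orthogonal matrix $Q$ of size $r+m$, acting by

$$\begin{bmatrix}y_t\\s_{t+1}\end{bmatrix}=Q\begin{bmatrix}w_t\\s_t\end{bmatrix},\qquad Q=\begin{bmatrix}D&C\\B&\Phi\end{bmatrix}. \tag{6}$$

From rest, meaning $s_0=0$, its output is $y=\Theta w$ with $\Theta(z)=D+zC(I-z\Phi)^{-1}B$. We call it *regular* if $D=cI$ and $[B,\Phi B,\dots,\Phi^{L-1}B]$ is invertible. Its *gain* is $CB/c$. We write $\Psi=\Phi^\top$.

**Lemma 3.** *A regular filter has the following properties.*

1. *$\rho(\Phi)<1$, $\|\Phi^{-1}\|=1/c$, and $\Phi-BC/c=\Psi^{-1}$.*
2. *Any $L$ consecutive blocks $C\Psi^j$, $j\in\mathbb Z$, stack to an invertible matrix.*
3. *$K_Q=[C^\top,\Psi C^\top,\dots,\Psi^{L-1}C^\top]$ is invertible.*
4. *$\det\Theta(z)=\pm\det(zI-\Phi)/\det(I-z\Phi)$.*

*Proof.* Orthogonality gives

$$CC^\top=(1-c^2)I,\quad \Psi\Phi=I-C^\top C,\quad C\Psi=-cB^\top,\quad \Psi B=-cC^\top,\quad BB^\top+\Phi\Psi=I. \tag{7}$$

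By the last identity, a left eigenvector of $\Phi$ with eigenvalue of modulus at least 1 annihilates $B$. This contradicts regularity. The rest of part 1 follows directly from (7).

Part 2 follows from $C\Psi=-cB^\top$, regularity, and the invertibility of $\Psi$.

Since $\Phi=\Psi^{-1}(I-C^\top C)$, induction shows that $C\Phi^j-C\Psi^{-j}$ is a combination, with left matrix coefficients, of the blocks $C\Psi^{-i}$ with $0\le i<j$. So part 2 implies part 3.

Finally, $\det\Theta(z)\det(I-z\Phi)$ is the determinant of $\begin{bmatrix}D&-zC\\B&I-z\Phi\end{bmatrix}$. Multiplying this matrix on the left by $Q^\top$ gives $\begin{bmatrix}I&B^\top\\0&\Psi-zI\end{bmatrix}$, which proves part 4. ∎

Regular filters with a prescribed gain come from the Schur parametrization [14]. Split $\mathbb R^{r+m}$ into blocks $0,\dots,L$ of size $r$. For $\|\Gamma_k\|<1$, let $R_k$ act on blocks $k,k+1$ by the orthogonal matrix

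$$\begin{bmatrix}\Gamma_k&(I-\Gamma_k\Gamma_k^\top)^{1/2}\\(I-\Gamma_k^\top\Gamma_k)^{1/2}&-\Gamma_k^\top\end{bmatrix},$$

and as the identity on the other blocks. The product $R_0\cdots R_{L-1}$ is block upper Hessenberg with invertible subdiagonal blocks. If $\Gamma_0=cI$, it is therefore regular, and its gain is $(1/c-c)\Gamma_1$. We use two such filters, with $\Gamma_0=cI$ and all unlisted parameters zero:

- $Q_0$ has $\Gamma_2=\gamma I$ for some $\gamma\in(-1,1)$, and has gain $\Delta_0=0$;
- $Q_1$ has $\Gamma_1=\Delta/(1/c-c)$, and has gain $\Delta_1=\Delta$.

Inverting (6) gives $s_t=\Psi s_{t+1}+C^\top y_t$ and $w_t=D^\top y_t+B^\top s_{t+1}$. When $\rho(\Phi)<1$ and the input grows at most polynomially, the output thus determines the initial state:

$$s_0=\sigma(Q,y):=\sum_t\Psi^tC^\top y_t. \tag{8}$$

If $s_0$ is standard Gaussian and independent of a white input, then $y$ is white. Indeed, by induction $(y_0,\dots,y_{t-1},s_t)$ is standard Gaussian.

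In the next three lemmas $p\ge1$, and $w_t,y_t,s_t$ have $p$ columns. For a regular $Q$ and $J\in\mathbb R^{m\times r}$, put

$$Q(J)=Q\exp\begin{bmatrix}0&J^\top\\-J&0\end{bmatrix}.$$

The derivatives of its blocks at $J=0$ are $\dot D=-CJ$, $\dot C=cJ^\top$, $\dot B=-\Phi J$ and $\dot\Phi=BJ^\top$. Let $w$ decay exponentially, and hold $y=\Theta w$ fixed. The bounded solution of the backward recursion then satisfies $\dot s_t=\Psi\dot s_{t+1}+Jw_t$. Hence the derivative of $J\mapsto(D,CB,\sigma)$ at 0 is

$$\Lambda_w(J)=\Big(-CJ,\ \ cJ^\top B-C\Phi J,\ \ \sum_t\Psi^tJw_t\Big). \tag{9}$$

We call $w$ *good* for $Q$ if $\Lambda_w$ maps onto $\mathbb R^{r\times r}\times\mathbb R^{r\times r}\times\mathbb R^{m\times p}$. The next lemma is where $N\le r$ is used.

**Lemma 4.** *Let $w^\circ(z)$ have columns $e_{j+g}-z^3e_j$, $1\le j\le p$. Let $\theta$ be a real scalar rational function with no pole in $\overline{\mathbb D}$ and no zero in the spectrum of $\Phi$. Then $\theta w^\circ$ is good for the regular filter $Q$.*

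*Proof.* Multiplication by $\theta$ multiplies the third component of (9) by the invertible matrix $\theta(\Psi)$. So we may take $\theta=1$.

Let $J_1,\dots,J_r$ be the columns of $J$. The third component has columns $J_{j+g}-\Psi^3J_j$, so it is onto. On its kernel, $J_1,\dots,J_g$ are free and $J_{i+kg}=\Psi^{3k}J_i$, where $0\le k<\lceil r/g\rceil$.

On this kernel, the columns of $C\Psi^{-1}J$, $CJ$ and $C\Psi J$ are the vectors $C\Psi^{3k+l}J_i$ with $l\in\{-1,0,1\}$. For each $i$, the exponents are distinct and lie between $-1$ and $L-2$. By Lemma 3(2), the three matrices can be prescribed independently. By (7),

$$B^\top J=-C\Psi J/c,\qquad C\Phi J=C\Psi^{-1}J-(C\Psi^{-1}C^\top)CJ.$$

Hence $CJ$, $B^\top J$ and $C\Phi J$ can also be prescribed independently on the kernel. ∎

**Lemma 5.** *For a suitable $\gamma$, there is one sequence $y^*$ that each of $Q_0$ and $Q_1$ produces from rest with a good input.*

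*Proof.* Here $L\ge6$. Put $\bar\gamma=\sqrt{1-\gamma^2}$. The state matrix $\Phi_0$ of $Q_0$ consists of $r$ copies of the map

$$e_1\mapsto e_2,\quad e_2\mapsto-c\gamma e_1+\bar\gamma e_3,\quad e_k\mapsto e_{k+1}\ \ (3\le k<L),\quad e_L\mapsto-c\bar\gamma e_1-\gamma e_3.$$

The characteristic polynomial of this map is $z^L+c+\gamma z^2(1+cz^{L-4})$. The coefficient of $\gamma$ is nonzero for $0<|z|<1$. So for all but finitely many $\gamma$, the spectra of $\Phi_0$ and $\Phi_1$ are disjoint. Fix such a $\gamma$.

Put $\theta_i=\det\Theta_i$ and $y^*=(\theta_1\Theta_0+\tau\theta_0\Theta_1)w^\circ$ for a real $\tau$. The two inputs

$$\Theta_0^{-1}y^*=\theta_1w^\circ+\tau\,\mathrm{adj}(\Theta_0)\Theta_1w^\circ,\qquad
\Theta_1^{-1}y^*=\mathrm{adj}(\Theta_1)\Theta_0w^\circ+\tau\theta_0w^\circ$$

decay exponentially. By Lemmas 3(4) and 4, the first is good at $\tau=0$. The second is good for large $\tau$, since goodness is an open condition and is unchanged by rescaling. The minors of (9) are polynomials in $\tau$, so both inputs are good for all but finitely many $\tau$. ∎

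Let $\mu_Q$ be the law of the infinite output of $Q$ from rest under a white input with $p$ columns.

**Lemma 6.** *There are priors on the regular filters of gain $0$ and of gain $\Delta$ whose mixtures of $\mu_Q$ are not mutually singular. They can be chosen so that the distance between the mixtures tends to 0 as $\Delta\to0$.*

*Proof.* **Step 1: the form of $\mu_Q$.** Split $y$ into a head $h=[y_0;\dots;y_{L-1}]\in\mathbb R^{m\times p}$ and a tail $u=(y_t)_{t\ge L}$. The white law $\nu$ of the tail is carried by the separable Banach space $\{u:\sum_t\|u_t\|/t^2<\infty\}$. It gives positive mass to every open ball there. By Lemma 3(3),

$$\sigma(Q,y)=K_Q\big(h-f_Q(u)\big), \tag{10}$$

where $f_Q$ is a bounded linear map. It depends analytically on $Q$, because the powers of $\Psi$ decay geometrically, locally uniformly in $Q$.

Start the filter from a standard Gaussian state, so that $y$ is white. By (8), the conditional law of $y$ given $\sigma=a$ is $\mu_Q$ translated by $(C\Phi^ta)_t$. By (10), the conditional law of the tail has $\nu$-density proportional to $\exp(-\|f_Q(u)+K_Q^{-1}a\|_F^2/2)$. Both descriptions are weakly continuous in $a$, so they agree at $a=0$. Thus under $\mu_Q$,

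$$h=f_Q(u),\qquad u\sim\pi_Q(u)\,\nu(du),\qquad\pi_Q(u)\propto e^{-\|f_Q(u)\|_F^2/2}. \tag{11}$$

The density $\pi_Q(u)$ is positive and jointly continuous. It is bounded uniformly in $u$ for $Q$ in a compact set of regular filters.

**Step 2: the priors.** By Lemma 5, the map $J\mapsto(D,CB,\sigma(Q_i(J),y^*))$ is a submersion at 0. Apply the analytic implicit function theorem to its first two components. This gives an analytic family $Q_i(\Delta',\eta)$ of regular filters of gain $\Delta'$, for $\Delta'$ near $\Delta_i$ and $\eta$ in a small closed ball $\mathcal B$. It satisfies $Q_i(\Delta_i,0)=Q_i$, and $\partial_\eta\sigma$ is onto at that point.

Write $y^*=(h^*,u^*)$. Since $\sigma(Q_i,y^*)=0$, equation (10) shows that $f_{Q_i}(u^*)=h^*$ and that $\partial_\eta f_Q(u^*)$ is onto at $Q_i$. Split $\eta=(\eta',\eta'')$ so that $\partial_{\eta'}f_Q(u^*)$ is invertible there.

Draw $\eta$ uniformly from $\mathcal B$. By (11), the mixture of the $\mu_Q$ has the form $\nu(du)\,\kappa^i_{\Delta',u}(dh)$. Here $\kappa^i_{\Delta',u}$ is the image of $\pi_Q(u)\,d\eta/|\mathcal B|$ under $\eta\mapsto f_Q(u)$.

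**Step 3: overlap.** Set $\Delta'=\Delta_i$. The map $(\eta,u)\mapsto(f_Q(u),\eta'',u)$ is a local diffeomorphism at $(0,u^*)$. Near this point $\pi_Q(u)$ is bounded below, and the Jacobian in $\eta$ is bounded above. A change of variables shows that, for all $u$ near $u^*$, the measure $\kappa^i_{\Delta_i,u}$ dominates a fixed positive multiple of Lebesgue measure on a fixed neighbourhood of $h^*$.

The point $(h^*,u^*)$ is the same for $i=0,1$. The two mixtures therefore dominate a common nonzero measure.

**Step 4: small gains.** Fix the family $Q_0(\Delta',\eta)$ constructed for $\Delta=0$, and use it for both priors. It remains to show that its mixture is continuous in total variation at $\Delta'=0$. We use the standard argument for image measures [15].

Let $j(\eta,u)=\det\partial_{\eta'}f_Q(u)$ at $\Delta'=0$. The function $j(0,\cdot)$ is a polynomial in finitely many bounded linear functionals, and it is nonzero at $u^*$. Since $\nu$ is Gaussian with full support, $j(0,u)\ne0$ for $\nu$-almost every $u$. Fix such a $u$. By analyticity, $j(\eta,u)\ne0$ for almost every $\eta$.

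Up to a set of arbitrarily small measure, $\mathcal B$ is therefore a finite disjoint union of cubes on which $\eta\mapsto(f_Q(u),\eta'')$ is a diffeomorphism for all small $\Delta'$. As $\Delta'\to0$, these maps converge in $C^1$ and the weights $\pi_Q(u)$ converge uniformly. For each cube, the image densities converge almost everywhere and their masses converge. Scheffé's lemma gives $\kappa^0_{\Delta',u}\to\kappa^0_{0,u}$ in variation. Dominated convergence in $u$ completes the proof. ∎

*Proof of Theorem 2.* Given a regular filter and a state $s_0$, feed it $w_t=\Pi^\top\omega(t)$. With $X(-1)=0$, define

$$X(t)=M_0X(t-1)+(I-\Pi\Pi^\top)\omega(t)+\Pi y_t/c=M_0X(t-1)+\Pi Cs_t/c+\omega(t). \tag{12}$$

By Lemma 3(1), $s_{t+1}=\Psi^{-1}s_t+B\Pi^\top(X(t)-M_0X(t-1))$. Put $Z(t)=s_{t+1}-B\Pi^\top X(t)$. Then $[X;Z]$ is a linear system with noise-free latent part and

$$A=\begin{bmatrix}M_0+\Pi(CB/c)\Pi^\top&\Pi C/c\\ \Psi^{-1}B\Pi^\top-B\Pi^\top M_0&\Psi^{-1}\end{bmatrix},\qquad v=\begin{bmatrix}\Pi C/c\\ \Psi^{-1}\end{bmatrix}s_0. \tag{13}$$

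In the coordinates $(X(t),s_{t+1})$, the matrix $A$ is block triangular with diagonal blocks $M_0$ and $\Phi$. So the system is stable. Also $\rho(A_{22})\le1/c$, and $A_{12}$ has rank $r$. Gain $\Delta_i$ gives $A_{11}=M_i$.

To define $\lambda_i$, draw the filter from the $i$-th prior of Lemma 6, or use $Q_i$ if $N=1$. Independently draw one $s_0\sim\mathcal N(0,I/N)$, shared by all runs.

By (12), the data are a fixed function of the filter outputs and of the independent noises $(I-\Pi\Pi^\top)\omega$. Apply to the $N$ filter outputs an orthogonal transformation whose first coordinate is their sum divided by $\sqrt N$. Given $Q$, this coordinate has initial state $\sqrt Ns_0\sim\mathcal N(0,I)$, so it is white whatever $Q$ is. The other $p$ coordinates are conditionally independent of it and have law $\mu_Q$.

Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)$ is at most the distance between the mixtures of Lemma 6. For $N=1$ it is zero. ∎

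**Remark 1.** The unknown initial condition costs at most one run. If $v=0$ is known, the exact number for $\mathcal L_r$ is $\max\{r,1\}$. For sufficiency, admit only explanations with $v=0$ and let $O$ select $r$ runs in Lemma 2. For necessity, take $s_0=0$ and $p=r-1$ in Lemma 6.

### 3.3 The nonlinear model

A nonlinear latent process can use an early observation as a random seed, so that each run effectively receives its own initial state. Shah and Peters [16] similarly hide randomness in the fine structure of an observed variable.

**Theorem 3.** *Let $M_0,M_1$ be $n\times n$ matrices with $\rho(M_0)<1$. For every $N$ and $\varepsilon>0$, there are priors $\lambda_0,\lambda_1$ on systems (3) with real-analytic $F_i,G$ and $6n+2$ latent processes, such that the 1-step graph under $\lambda_i$ is the support of $M_i$ and $\mathrm{TV}(\mathbb P_0,\mathbb P_1)<\varepsilon$. In particular, this class is not learnable from any finite number of runs.*

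*Proof.* Use the preceding construction for one run, with $r=n$, $\Pi=I$ and $c$ small. By (13), it gives matrices $A^{(i)}$ with $3n$ latent processes and observed block $M_i$, and initial vectors $v=P^{(i)}s_0$. For $s_0\sim\mathcal N(0,I_{3n})$, the two laws of a single run coincide.

Add latent processes $S\in\mathbb R^{3n}$ and $K_1,K_2\in\mathbb R$. Start from $V(0)=[\omega(0);0]$, $S(0)=0$ and $K_1(0)=K_2(0)=1$, and let

$$\begin{aligned}
K_1(t)&=0,\qquad K_2(t)=K_1(t-1),\qquad S(t)=K_1(t-1)\,\varphi(X_1(t-1)),\\
V(t)&=(1-K_2(t-1))A^{(i)}V(t-1)+P^{(i)}S(t-1)+[\omega(t);0].
\end{aligned}$$

The 1-step graph is the support of $M_i$. A run consists of $\omega(0),\omega(1)$, followed by a run of the linear system with $s_0=\varphi(\omega_1(0))$.

For the prior, draw the coordinates of $\varphi$ independently as

$$k^{-1/2}\sum_{l=1}^k(a_l\cos lx+b_l\sin lx),$$

with independent standard Gaussian coefficients. Condition on all the noises, and let $x_1,\dots,x_N$ be the values of $\omega_1(0)$ in the runs. The seeds $\varphi(x_1),\dots,\varphi(x_N)$ are jointly centred Gaussian, with covariance blocks $k^{-1}\sum_l\cos(l(x_a-x_b))\,I$. Almost surely, these blocks tend to $\mathbf 1_{\{a=b\}}I$ as $k\to\infty$.

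By Scheffé's lemma and bounded convergence, the joint law of seeds and noises tends in total variation to the law with independent standard Gaussian seeds. Under that law the data have the same distribution for $i=0$ and $i=1$. A large $k$ proves the theorem. ∎

## 4 A Worked Example

We verify the claims about (2). The eigenvalues of $A$ are $0,0.45,0.8$, and those of $A'$ are $0,0.45,-0.8$. In both systems, $(X_1-X_2)/\sqrt2$ is white from time 1 on and is independent of $(X_1+X_2)/\sqrt2$. The transfer functions of the latter are

$$\frac{1-1.25z}{(1-0.8z)(1-0.45z)}\qquad\text{and}\qquad\frac{1+1.25z}{(1+0.8z)(1-0.45z)}.$$

On the unit circle, both have modulus $1.25/|1-0.45z|$. The stationary law of $X$ is therefore, in both cases, that of a first-order autoregression with all four coefficients equal to $0.225$. Regression with any fixed number of lags converges to these coefficients.

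In contrast, the information in (1) equals $\frac12\log(1+A_{11}(i,j)^2)$ at every time, so it separates the two systems. Both have instability rank 1. By Theorem 1, two runs suffice to learn every system in $\mathcal L_1$, and one run does not.

## 5 Conclusion

For stable linear systems with standard Gaussian noise, single-run learning extends from the acyclic systems of [1] to all of $\mathcal L_0$. Each further unit of instability rank costs exactly one more run. For analytic nonlinear systems, criterion (1) cannot be turned into a consistent method that uses a bounded number of runs.

Our learner is not efficient, and it relies on exact observations and the known noise variance. The overlap in Theorem 2 does not depend on the length of the runs, but we give no explicit bound on it. For $m<3n^2$ latent processes, Corollary 1 gives the number of runs only up to a constant factor, and its exact value remains open.
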